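\documentclass[12pt]{article}
\usepackage[hmargin=2.32cm,vmargin={3cm,3cm},a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[toc,page]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\cl}[1]{\mathsf{#1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{On promise problems, quantum advice and learning separations without hard languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a quantum speed-up must show up in some language once advice is allowed. Our main result is a classical oracle relative to which $\cl{P}=\cl{BQP}$ and $\cl{P/poly}=\cl{BQP/qpoly}$, while a problem in $\cl{PromiseBQP}$ requires classical circuits of size $2^{\Omega(\sqrt n)}$. Thus even quantum advice cannot remove the promise from a quantum algorithm, although classical advice always removes it from a randomized one. The proof rests on a new inequality: a quantum algorithm with few queries cannot correlate with Forrelation unless its output is noticeably random. We also determine, without oracles, the exact assumptions behind worst-case learning speed-ups. They exist if and only if $\cl{PromiseBQP}\not\subseteq\cl{PromiseP/poly}$, and $\cl{BPP/samp}\neq\cl{BQP/samp}$ if and only if $\cl{PromiseBPP}\neq\cl{PromiseBQP}$. Relative to our oracle there are worst-case, average-case and distribution-free learning speed-ups. The criterion $\cl{P/poly}\neq\cl{BQP/mpoly}$ suggested by P\'erez-Guijarro therefore fails there.
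\end{abstract}

\section{Introduction}

An algorithm with advice receives, along with its input, a short message that depends only on the input length \cite{KL}. One basic use of advice is to remove randomness. By Adleman's argument \cite{Adl}, a single choice of coins works for all inputs of a given length. The same argument also removes promises. A randomized algorithm may accept some inputs with probability close to $1/2$, but once its coins are fixed it gives a definite answer on every input. Hence every problem in $\cl{PromiseBPP}$ is solved by a language in $\cl{P/poly}$, relative to any oracle.

A quantum algorithm has no coins to fix. One may still hope that classical advice, or the quantum advice of \cite{NY}, can steer it to a definite answer on every input. If so, any advantage of quantum algorithms over classical circuits would be witnessed by a language in $\cl{BQP/mpoly}$ or $\cl{BQP/qpoly}$. Quantum advice is the more plausible candidate, since it is stronger than classical advice relative to a classical oracle \cite{BHV}.

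The question matters for machine learning because a training set is a form of advice. This view led to the class $\cl{BPP/samp}$ \cite{Huang}. The standard learning separations with classical data start from a hard function, such as factoring \cite{SG}, the discrete logarithm \cite{LAT}, or a language in $\cl{BQP}$ that is hard for circuits \cite{GD}. P\'erez-Guijarro \cite{PG} asked which assumption is really needed. For worst-case learning, he proved that $\cl{BQP}\not\subseteq\cl{P/poly}$ is sufficient and that $\cl{PromiseBQP}\not\subseteq\cl{PromiseP/poly}$ is necessary. He suggested that the exact condition might be the intermediate one, $\cl{P/poly}\neq\cl{BQP/mpoly}$.

For uniform machines, languages and promise problems are known to behave differently. Fortnow and Rogers \cite{FR} used generic oracles to obtain $\cl{P}=\cl{BQP}$ in worlds with hard problems. The closest result to ours is due to Miloschewsky, Podder and Rudolph \cite{MPR}, who give an oracle with $\cl{P}=\cl{BQP}$ and $\cl{PromiseBQP}\not\subseteq\cl{PromiseP/poly}$. Constructions of this kind disqualify a machine by making it violate the bounded-error condition at some length. That has no force against advice, which can switch the machine off at those lengths, or select any of exponentially many circuits.

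A related line of work studies quantum algorithms with nearly deterministic output. Worst-case query separations are proved in \cite{AGL}, and \cite{BBFGT} shows that an algorithm which finds heavy Fourier coefficients must produce randomness on average. Both concern search problems with many valid answers. The recent proof of the Aaronson--Ambainis conjecture \cite{Tur} and its strong form \cite{CKT} simulate quantum algorithms on uniformly random inputs. We need a distribution on which quantum algorithms keep an exponential advantage for a decision problem, and we do not use those results.

In this work, we construct an oracle relative to which quantum computers decide no new languages, uniformly or with quantum advice, and yet $\cl{PromiseBQP}$ is hard for circuits of size $2^{\Omega(\sqrt n)}$ (Theorem~\ref{thm:main}). There are two ingredients. The first is a trade-off between the correlation of an algorithm with Forrelation and the variance of its output (Theorem~\ref{thm:ineq}). The second is a general way to extend an oracle so that $\cl{P/poly}=\cl{BQP/qpoly}$ while direct-product lower bounds survive (Theorem~\ref{thm:library}). We then close the gap in \cite{PG} by showing that its necessary condition is also sufficient (Theorem~\ref{thm:criteria}). Together, these results show that the suggested criterion has no relativizing proof (Corollary~\ref{cor:learning}).

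\section{Notation}

We identify a bit $b$ with the sign $(-1)^b$, take logarithms in base two, and write $N=2^n$. Oracles are classical and may be queried in superposition. A quantum circuit has \emph{size $s$} if it uses at most $s$ qubits and at most $s$ gates, each an oracle gate or a member of a fixed finite universal set. Such a circuit only queries strings of length less than $s$, and it is described by $O(s^2\log s)$ bits.

\begin{definition}
A Boolean function $f$ on $\bits^k$ is \emph{$s$-computable} relative to $\cO$ if there are a quantum circuit of size $s$ and an advice state such that, for every $x\in\bits^k$, the circuit outputs $f(x)$ with probability at least $2/3$. A function with several output bits is $s$-computable if each bit is.
\end{definition}

When convenient, we regard $f$ as a function on $\bits^s$ that ignores its last $s-k$ bits. A language is in $\cl{BQP/qpoly}$ if its restriction to length $n$ is $\mathrm{poly}(n)$-computable. It is in $\cl{BQP/mpoly}$ if classical advice suffices. In a \emph{promise problem}, correctness and bounded error are required only on a given subset of the inputs. A language \emph{solves} the problem if it agrees with it on that subset.

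Our learning models follow \cite{PG}. A concept class is a sequence of sets $\mathcal C_n$ of Boolean functions on $\bits^n$. A training set for $c\in\mathcal C_n$ consists of polynomially many pairs $(x_i,c(x_i))$, with the $x_i$ drawn independently from a distribution $D_n$. We write $D=\{D_n\}$, and $U$ for the sequence of uniform distributions.

\begin{definition}
A concept class is \emph{worst-case learnable using $D$} if a polynomial-time algorithm, given $x$ and a training set, outputs $c(x)$ with probability at least $2/3$, for all $n$, $c\in\mathcal C_n$ and $x\in\bits^n$. It exhibits a \emph{worst-case speed-up} if it is learnable in this sense by a quantum algorithm using some $D$, and by no classical algorithm using any $D$.
\end{definition}

\begin{definition}
A concept class is \emph{average-case learnable for $D$} if a polynomial-time algorithm, given $x\sim D_n$, the string $1^m$ and a training set of size $\mathrm{poly}(n,m)$, outputs $c(x)$ with overall probability at least $1-1/m$, for all $n$, $m$ and $c\in\mathcal C_n$. It is \emph{distribution-free learnable} if one algorithm and one polynomial work for all $D$.
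\end{definition}

The class $\cl{BPP/samp}(D)$ consists of the languages that, viewed as a class with one concept per length, are classically worst-case learnable using $D$. The class $\cl{BPP/samp}$ is the union over all $D$ that can be sampled in classical polynomial time. Quantum learners give $\cl{BQP/samp}(D)$ and $\cl{BQP/samp}$.

\section{Promise problems and quantum advice}\label{sec:promise}

We begin with the main result. Its proof occupies this section and the next.

\begin{theorem}\label{thm:main}
There are an oracle $\cO$ and Boolean functions $\chi_n$ on $\bits^n$ such that, relative to $\cO$:
\begin{enumerate}[$(i)$]
\item $\cl{P}=\cl{BQP}$ and $\cl{P/poly}=\cl{BQP/mpoly}=\cl{BQP/qpoly}$.
\item For all large $n$, every $2^{\sqrt n}$-computable function agrees with $\chi_n$ on less than a fraction $1/2+2^{-n/10}$ of the inputs.
\item A polynomial-time quantum algorithm, given $z$ and $1^m$, outputs $\chi_n(z)$ with probability at least $2/3$ for every $z$ in a set $S_{n,m}\subseteq\bits^n$ of density at least $1-1/m$.
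\item There are one-way functions secure against polynomial-size circuits.
\end{enumerate}
In particular, computing $\chi_n$ on $S_{n,4}$ is a problem in $\cl{PromiseBQP}$ that no language in $\cl{BQP/qpoly}$ solves, and $\cl{PromiseBQP}\not\subseteq\cl{PromiseP/poly}$.
\end{theorem}

The hard function comes from Forrelation \cite{Aar10}. Let $H$ be the orthogonal $N\times N$ Hadamard matrix. For $w=(x,y)\in\{\pm1\}^{2N}$, put
\[
\Phi(w)=\frac{x^THy}{N},\qquad \chi(w)=\sgn\Phi(w),
\]
where $\sgn 0=1$. The \emph{Forrelation test} uses one quantum query and $O(n)$ gates to output a sign with mean $\Phi(w)$ \cite{AA}.

We let the amount of Forrelation vary continuously. For $\theta\in[-1/2,1/2]$, let $(X,Y)$ be a centered Gaussian vector in $\mathbb R^{2N}$ with $\E XX^T=\E YY^T=I$ and $\E XY^T=\theta H$. Given $(X,Y)$, draw independent signs $x_i$ and $y_j$ with means $\frac12\sin X_i$ and $\frac12\sin Y_j$. Let $\mu_\theta$ be the law of $w=(x,y)$, and let $\mu$ be its law when $\theta$ is uniform in $[-1/2,1/2]$.

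We write $w^S$ for $w$ with the coordinates in $S$ flipped, and identify functions on the cube with multilinear polynomials. For a coordinate $i$ of $x$ and a coordinate $j$ of $y$, the mixed derivative is
\[
\partial_{ij}F(w)=\tfrac14x_iy_j\big(F(w)-F(w^i)-F(w^j)+F(w^{ij})\big).
\]
We need two lemmas. The first follows the approach to Forrelation through second derivatives \cite{RT,CHLT}, in the Gaussian interpolation form of \cite{BS}. The second is a variant of the block sensitivity bound of \cite{NS}.

\begin{lemma}\label{lem:mu}
The distributions above satisfy:
\begin{enumerate}[$(i)$]
\item $\mu(w^S)\le3^{|S|}\mu(w)$ for all $w$ and $S$.
\item For every real function $F$ on the cube,
\[
\frac{d}{d\theta}\E_{\mu_\theta}F=\E\Big[\sum_{i,j}W_{ij}\,\partial_{ij}F(w)\,\Big|\,\theta\Big],\qquad W_{ij}=\tfrac14\cos(X_i)H_{ij}\cos(Y_j).
\]
The matrix $W$ has operator norm at most $1$, and $|W_{ij}|\le N^{-1/2}$.
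\item For uniform $\theta$ and every $\delta\ge0$, $\ \Prob\big(\sgn(\theta)\Phi(w)\le\delta\big)=O(\delta+N^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:poly}
Let $p:\{\pm1\}^{2N}\to[-1,1]$ have degree at most $d$, and fix $w$.
\begin{enumerate}[$(i)$]
\item A family of disjoint sets $S$ with $|p(w^S)-p(w)|>1/8$ has at most $32d^2$ members.
\item If $W$ is a real matrix of operator norm at most $1$, then $|\sum_{i,j}W_{ij}\partial_{ij}p(w)|\le8d^4$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemmas \ref{lem:mu} and \ref{lem:poly}]
See Appendix~\ref{app:basic}.
\end{proof}

If a quantum algorithm makes $T$ queries to $w$ and outputs a sign, its mean output $p(w)$ is a polynomial of degree at most $2T$ \cite{BBCMW}. The variance of its output is $1-p(w)^2$. The next result says that correlation with $\chi$ must be paid for with variance.

\begin{theorem}\label{thm:ineq}
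There is a constant $C$ such that, for all $n,d\ge1$ and every $p:\{\pm1\}^{2N}\to[-1,1]$ of degree at most $d$,
\[
\big|\E_\mu[p\chi]\big|\le Cd^8n^4\Big(\E_\mu[1-p^2]+N^{-1/2}\Big).
\]
\end{theorem}

\begin{proof}
The idea is that wherever the algorithm is decisive, its amplified version has few non-negligible second derivatives. Such points contribute almost nothing to the derivative in $\theta$.

Put $V=\E_\mu[1-p^2]$, $K=32d^2$ and $G=\{w:|p(w)|<1/2\}$. Then $\mu(G)\le2V$. Let $J(w)$ be the set of coordinates whose flip changes $p(w)$ by more than $1/8$. By Lemma~\ref{lem:poly}$(i)$, $|J(w)|\le K$ for every $w$.

Call $w$ \emph{bad} if $w=u^S$ for some $u$ and $S$ with $|p(u)|<1/8$ and $|S|\le2$. Given such a representation, as long as $S$ contains some $i\notin J(u)$, replace $(u,S)$ by $(u^i,S\setminus\{i\})$. This happens at most twice, and each time $|p(u)|$ grows by at most $1/8$. Thus every bad point equals $u^S$ with $u\in G$, $S\subseteq J(u)$ and $|S|\le2$. By Lemma~\ref{lem:mu}$(i)$,
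\begin{equation}\label{eq:bad}
\mu(\text{bad})\le(1+3K)^2\mu(G)=O(d^4V).
\end{equation}

Let $f=\sgn p$, and let $F(w)$ be the expected majority of $k$ independent signs of mean $p(w)$. Choose an odd $k=O(n)$ such that $|F-f|\le N^{-2}$ wherever $|p|\ge1/8$. The function $F$ is bounded by $1$ and has degree at most $kd$.

Suppose that $w$ is not bad. If $f$ differs at two points within distance two of $w$, then $p$ differs there by at least $1/4$. Take a maximal family of disjoint sets $S$ with $|S|\le2$ and $f(w^S)\ne f(w)$, and let $Z$ be its union. Lemma~\ref{lem:poly}$(i)$ gives $|Z|\le2K$. If $\partial_{ij}f(w)\ne0$, then $f$ is not constant on $\{w,w^i,w^j,w^{ij}\}$. By maximality, one of the two coordinates, say $i$, lies in $Z$. Moreover, $f(w)\neq f(w^j)$ or $f(w^i)\ne f(w^{ij})$, so $j\in J(w)\cup J(w^i)$. Hence at most $4K^2$ pairs have $\partial_{ij}f(w)\ne0$.

We have $|\partial_{ij}f(w)|\le1$ and $|\partial_{ij}F(w)-\partial_{ij}f(w)|\le N^{-2}$. Therefore, for the matrix $W$ of Lemma~\ref{lem:mu},
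\[
\Big|\sum_{i,j}W_{ij}\partial_{ij}F(w)\Big|\le(4K^2+1)N^{-1/2}.
\]
At a bad point, the same sum is at most $8(kd)^4$ in absolute value, by Lemma~\ref{lem:poly}$(ii)$. Lemma~\ref{lem:mu}$(ii)$ and \eqref{eq:bad} now give
\[
\big|\E[F(w)\sgn\theta]\big|\le\int_{-1/2}^{1/2}\Big|\frac{d}{d\theta}\E_{\mu_\theta}F\Big|\,d\theta=O\big(d^4N^{-1/2}+d^8n^4V\big),
\]
where the first inequality uses $\E\sgn\theta=0$.

It remains to replace $F$ by $p$ and $\sgn\theta$ by $\chi$. Since $|f-p|\le1-p^2$, we have $\E|F-p|\le N^{-2}+2\mu(G)+V\le N^{-2}+5V$. By Lemma~\ref{lem:mu}$(iii)$, $\chi(w)\ne\sgn\theta$ with probability $O(N^{-1/2})$. The theorem follows.
\end{proof}

To handle advice, we pass to a game with many instances, as in \cite{Aar05,CGLQ}. A \emph{base oracle} is a random oracle $A$ made of independent finite parts $A_1,A_2,\dots$, with $A_n$ stored at addresses of length at least $n$. A \emph{target} is a sequence of sets $\cF_n$, each determined by $A_n$, of functions from $\bits^n$ to $\bits^{\ell(n)}$, where $\ell(n)\le n$.

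\begin{definition}
A \emph{guesser} is a quantum query algorithm, with no advice and no limit on time or memory, that runs for $g=\lceil N^{1/4}\rceil$ rounds. In round $j$ it receives a fresh uniform $z_j\in\bits^n$ and outputs a classical answer $b_j$. Its \emph{value} is
\[
\E_{\mathrm{oracle}}\ \max_{f\in\cF_n}\sqrt{\Prob\big(b_j=f(z_j)\text{ for all }j\big)},
\]
where the probability is over the $z_j$ and the measurements, and an empty maximum is zero. The target is \emph{unguessable} if, for all large $n$, every guesser that makes at most $N^{1/100}$ queries to $A_n$ per round has value less than $2^{-N^{1/100}}$.
\end{definition}

In our base oracle, $A_n$ consists of $N$ independent blocks $w_z\sim\mu$, indexed by $z\in\bits^n$, and an independent uniformly random function $\rho_n:\bits^n\to\bits^n$. We set $\chi_n(z)=\chi(w_z)$ and $\eta=N^{-1/10}$. The function $\rho_n$ is used only for part $(iv)$ of Theorem~\ref{thm:main}.

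\begin{lemma}\label{lem:guess}
The following targets are unguessable:
\begin{enumerate}[$(i)$]
\item the functions $f:\bits^n\to\{\pm1\}$ with $\E_z[f(z)\chi_n(z)]\ge2\eta$;
\item the functions $f:\bits^n\to\bits^n$ with $\Prob_z\big(\rho_n(f(z))=z\big)\ge\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:guess}.
\end{proof}

Part $(i)$ differs from a usual direct product theorem, because a guesser can easily answer $\chi_n(z_j)$ in almost every round. What it cannot do is make its errors consistently. The proof runs two copies of the guesser, rewards correct answers slightly, and discards the runs in which the copies disagree. Theorem~\ref{thm:ineq} shows that the loss cancels the reward.

\section{Quantum advice and classical advice}

We now extend the base oracle so that every language in $\cl{BQP/qpoly}$ has small classical circuits. The construction applies to any base oracle.

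\begin{theorem}\label{thm:library}
Every base oracle $A$ has a random extension $\cO$ with the following properties.
\begin{enumerate}[$(i)$]
\item Relative to $\cO$, $\ \cl{P}=\cl{BQP}$ and $\cl{P/poly}=\cl{BQP/qpoly}$.
\item For each unguessable target, with probability one, for all large $n$ no member of $\cF_n$ is $2^{\sqrt n}$-computable relative to $\cO$.
\end{enumerate}
\end{theorem}

The proof uses two lemmas. The first combines clean subroutines \cite{BBBV} with the replacement of advice by the maximally mixed state \cite{Aar05}.

\begin{lemma}\label{lem:reuse}
Let $\cA$ be a quantum algorithm with oracle $\cO$ that also makes at most $P$ controlled queries to each of $q$ Boolean functions $f_1,\dots,f_q$ on $\bits^s$. For every integer $a\ge1$, there is an algorithm $\cA'$, independent of $\cO$ and the $f_i$, that replaces each of these queries by $O(as)$ queries to $\cO$ and has the following property. If the $f_i$ are $s$-computable relative to $\cO$, the probabilities $\pi$ and $\pi'$ of any event under $\cA$ and $\cA'$ satisfy
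\[
\sqrt{\pi'}\ge2^{-O(qs(a+s\log s))}\big(\sqrt\pi-qP2^{-a}\big).
\]
Moreover, for $s$ larger than an absolute constant, at most $2^{s^3}$ Boolean functions are $s$-computable relative to any given oracle.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:reuse}.
\end{proof}

The oracle stores truth tables at secret addresses, a device that goes back to Wilson \cite{Wil}. Here every function receives its own random key. Let $s_1$ be a large constant and $s_{r+1}=s_r^9$. Put $\cO_0=A$. We obtain $\cO_r$ from $\cO_{r-1}$ by adding a \emph{library} $B_r$, stored at new addresses of length between $s_r$ and $O(s_r^3)$. Unused addresses return $0$. With $s=s_r$, the library has two parts.

\begin{itemize}
\item \emph{Private tables.} Let $M=2^{s^3}$. List the Boolean functions that are $s$-computable relative to $\cO_{r-1}$ in lexicographic order, and pad with zero functions to get $t_1,\dots,t_M$. Draw independent uniform keys $k_1,\dots,k_M\in\bits^{4s^3}$. On query $(i,k,x)$, the library returns $t_i(x)$ if $k=k_i$, and $0$ otherwise.
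\item \emph{Public tables.} Fix an enumeration of the polynomial-time uniform families of quantum oracle circuits. For $1\le e,n\le s$, consider the circuit of the $e$th family for length $n$. If it has size $s$ and bounded error on all inputs relative to $\cO_{r-1}$, let $t_{e,n}$ be the function it computes. Otherwise let $t_{e,n}=0$. On query $(e,n,x)$, the library returns $t_{e,n}(x)$.
\end{itemize}

Let $\cO$ contain $A$ and all the libraries. A circuit of size $s_r$ cannot reach $B_r$ or any later library, so it behaves identically under $\cO$ and $\cO_{r-1}$.

The libraries depend on $A$ and on earlier keys in a complicated way. In addition, quantum advice may hold a superposition of exponentially many keys. The second lemma shows that a guesser can nevertheless do without its top library.

\begin{lemma}\label{lem:remove}
Fix a target. Let $n$ be large, and let $\lambda$ be an integer with $n\le s_r\le\lambda\le N^{1/100}$. Suppose that a guesser makes at most $\lambda$ queries to $\cO_r$ per round and has value at least $2^{-\lambda}$. Then some guesser makes at most $\lambda^9$ queries to $\cO_{r-1}$ per round and has value at least $2^{-\lambda^9}$.
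\end{lemma}

\begin{proof}
Put $s=s_r$ and $P=g\lambda$, so that $P\le N\le2^s$. Purify the choice of the $z_j$ and defer all measurements. The experiment then consists of fixed unitaries and at most $P$ queries. If $\Psi$ is its final vector, the value is $\E\max_f\|\Pi_f\Psi\|$, where $\Pi_f$ projects onto the transcripts that agree with $f$.

For $R\subseteq\{1,\dots,M\}$, let $\Psi_R$ be the final vector when the private tables of $B_r$ outside $R$ are replaced by zero. By inclusion--exclusion,
\[
\Psi=\sum_R\Delta_R,\qquad\Delta_R=\sum_{R'\subseteq R}(-1)^{|R\setminus R'|}\Psi_{R'}.
\]
We first show that large sets contribute little. Condition on $\cO_{r-1}$. This fixes all tables of $B_r$ and leaves its keys independent and uniform. The query operator with the tables in $R$ active is
\[
Q_R=Q_\emptyset+\sum_{i\in R}D_i,
\]
where $D_i$ has norm at most $2$ and is supported on the addresses $(i,k_i,\cdot)$. For any vector $\phi$ that does not depend on $k_i$,
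\begin{equation}\label{eq:key}
\E_{k_i}\|D_i\phi\|^2\le4\cdot2^{-4s^3}\|\phi\|^2 .
\end{equation}

Expand each query in $\Psi_R$ in this way. Then $\Delta_R$ is the sum of the products in which every $D_i$ with $i\in R$ occurs at least once. Group these products by the time at which each $D_i$ first occurs. There are at most $P^{|R|}$ groups. The sum of a group is itself a single product: it applies $D_i$ at the time assigned to $i$, and at every other query it applies the unitary $Q_{R'}$, where $R'$ is the set of indices that have already occurred.

In this product, the vector to which $D_i$ is applied does not depend on $k_i$. Applying \eqref{eq:key} from the last assigned time to the first, we find that the expected squared norm of a group is at most $(4\cdot2^{-4s^3})^{|R|}$. Consequently,
\[
\E\|\Delta_R\|\le\big(2P\,2^{-2s^3}\big)^{|R|}\le(2M)^{-|R|},
\qquad
\sum_{|R|>\lambda+1}\E\|\Delta_R\|\le2^{-\lambda-1}.
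\]

The triangle inequality now gives
\[
2^{-\lambda-1}\le\sum_{|R|\le\lambda+1}\ \sum_{R'\subseteq R}\E\max_f\|\Pi_f\Psi_{R'}\|.
\]
There are at most $(2M+1)^{\lambda+1}=2^{O(\lambda^4)}$ terms. Hence one fixed set $R'$, of size at most $\lambda+1$, satisfies $\E\max_f\|\Pi_f\Psi_{R'}\|\ge2^{-c\lambda^4}$, where $c$ is an absolute constant. The keys indexed by $R'$ are independent of $\cO_{r-1}$. We can therefore fix them to values that preserve this bound, and build them into the guesser.

Each query can now be answered with one query to $\cO_{r-1}$ and one controlled query to each of $q\le\lambda+1+s^2=O(\lambda^2)$ tables. All these tables are $s$-computable relative to $\cO_{r-1}$. Apply Lemma~\ref{lem:reuse} with $a=O(\lambda^4)$ chosen so that $qP2^{-a}\le2^{-c\lambda^4-1}$. The new guesser makes $O(\lambda qas)=O(\lambda^8)$ queries per round and has value at least $2^{-O(\lambda^7)}$. Since $\lambda\ge n$ is large, the lemma follows.
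\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:library}]
Suppose that a language is $s(n)$-computable for a polynomial $s(n)\ge n$. The least $r$ with $s_r\ge s(n)$ satisfies $s_r\le\max\{s_1,s(n)^9\}$. The restriction of the language to length $n$ is a private table $t_i$ of $B_r$. With advice $(r,i,k_i)$, one classical query decides it. If the language is decided by the $e$th uniform family, we also require $s_r\ge e$ and query the public table $t_{e,n}$, with no advice. This proves $(i)$.

For $(ii)$, let $n$ be large and $s=\lceil2^{\sqrt n}\rceil$. Suppose that $\cF_n$ contains an $s$-computable function with probability at least $2^{-n}$. An algorithm that can query the output bits of $f$ answers all rounds according to $f$ with certainty. Apply Lemma~\ref{lem:reuse} to it, with $q\le n$, $P=g$ and $a=2n+1$. For $\lambda=s^3$, we obtain a guesser with at most $\lambda$ queries per round and value at least $2^{-\lambda}$. It needs only the libraries with $s_r\le s$.

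Let $h\ge1$ be the number of indices $r$ with $n\le s_r\le s$. Since $n^{9^{h-1}}\le s$,
\[
\log\big(\lambda^{9^h}\big)\le\frac{27(\log s)^2}{\log n}=O\Big(\frac n{\log n}\Big)\le\frac n{100}.
\]
We may therefore apply Lemma~\ref{lem:remove} $h$ times. The final guesser makes at most $N^{1/100}$ queries per round and has value at least $2^{-N^{1/100}}$. It queries only $A$ and the libraries with $s_r<n$. These libraries and the parts $A_{n'}$ with $n'\ne n$ are jointly independent of $A_n$, so we can fix them without decreasing the value. This contradicts unguessability.

Thus the probability in question is less than $2^{-n}$ for all large $n$, and the Borel--Cantelli lemma proves $(ii)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem~\ref{thm:library} to the base oracle of Section~\ref{sec:promise}. We show that each part holds with probability one. Part $(i)$ is immediate, and part $(ii)$ follows from Lemma~\ref{lem:guess}$(i)$.

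For $(iii)$, let $1\le k\le N^{1/4}$ be an integer. By Lemma~\ref{lem:mu}$(iii)$ and Hoeffding's inequality, there is a constant $c$ such that the fraction of $z$ with $|\Phi(w_z)|\le1/k$ is at most $c/k$, except with probability $e^{-2\sqrt N}$. Almost surely, this holds for all such $k$ and all $n\ge n_0$, for some $n_0$. Given $m$, put $k=\lceil cm\rceil$. If $n\ge n_0$ and $k\le N^{1/4}$, let $S_{n,m}=\{z:|\Phi(w_z)|>1/k\}$ and output the majority of $O(k^2)$ Forrelation tests. Otherwise $N=O(m^4)$, so the algorithm can read the whole block and compute $\chi_n(z)$ exactly.

For $(iv)$, some string has more than $n$ preimages under $\rho_n$ with probability at most $N/n!$. Almost surely, this happens for only finitely many $n$. For the other $n$, a circuit that inverts $\rho_n$ with probability $\varepsilon$ finds preimages of at least $\varepsilon N/n$ strings. For polynomial-size circuits and large $n$, Lemma~\ref{lem:guess}$(ii)$ and Theorem~\ref{thm:library} then give $\varepsilon<n\eta$.
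\end{proof}

\section{Exact assumptions for learning speed-ups}

We turn to the question of \cite{PG}. The next theorem involves no oracle.

\begin{theorem}\label{thm:criteria}
\leavevmode
\begin{enumerate}[$(i)$]
\item A worst-case speed-up exists if and only if $\cl{PromiseBQP}\not\subseteq\cl{PromiseP/poly}$.
\item Each of the conditions $\cl{BPP/samp}\ne\cl{BQP/samp}$ and $\cl{BPP/samp}(U)\ne\cl{BQP/samp}(U)$ is equivalent to $\cl{PromiseBPP}\ne\cl{PromiseBQP}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The necessity of the promise condition in $(i)$ is Theorem~4 of \cite{PG}. For necessity in $(ii)$, suppose that $\cl{PromiseBPP}=\cl{PromiseBQP}$, and amplify a quantum learner to error $1/100$. For each $x$, with probability at least $0.97$ over the training set, the learner is correct with probability at least $2/3$. Predicting its output on such inputs is a problem in $\cl{PromiseBQP}$. Hence a classical learner succeeds with the same distribution.

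For sufficiency, let $\Gamma\in\cl{PromiseBQP}$. By adding trivial instances, assume that its promise contains a string of every length. For $n\ge2$, an instance $y\in\bits^{n-1}$ in the promise, and $r\in\bits^{n-1}$, define
\[
c_{y,r}(0v)=(yr)_{v\bmod(2n-2)},\qquad
c_{y,r}(1v)=\begin{cases}\Gamma(y)&\text{if }v=r,\\0&\text{otherwise.}\end{cases}
\]
Here $v\in\bits^{n-1}$ is also read as an integer, and the bits of $yr$ are numbered from zero. At smaller lengths we take only the zero concept. With high probability, $O(n^2)$ uniform examples reveal $y$ and $r$. A quantum learner then computes $\Gamma(y)$, so the class is worst-case learnable using $U$.

Consider a classical learner that uses $q(n)$ examples from $D_n$ and succeeds at length $n$. Given $y$, choose $r$ uniformly and draw $q(n)$ points from $D_n$. Label them as if $\Gamma(y)=0$, and run the learner on the input $1r$. The labels are correct unless $1r$ is among the points, which has probability at most $q(n)2^{1-n}$. For large $n$, this procedure outputs $\Gamma(y)$ with probability at least $0.6$.

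If the learner succeeds at all lengths, we can reduce the error below $2^{-n}$ and fix the points and the coins as advice. Then $\Gamma\in\cl{PromiseP/poly}$, which proves $(i)$.

If $D$ is efficiently samplable, the procedure needs no advice. So when $\Gamma\notin\cl{PromiseBPP}$, every triple of a classical learner, a sampler and a polynomial fails at infinitely many lengths. We diagonalize as in \cite[Lemma~1]{PG}. Assign distinct lengths of failure to the countably many triples, and choose at each a concept on which the triple fails. Choose any concept at the remaining lengths. The resulting language lies in $\cl{BQP/samp}(U)$ and not in $\cl{BPP/samp}$, which proves $(ii)$.
\end{proof}

In particular, the ordinary assumption $\cl{BPP}\ne\cl{BQP}$ already separates the classes with sampling advice. The sufficiency proofs relativize, so we can combine them with Theorem~\ref{thm:main}.

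\begin{corollary}\label{cor:learning}
Relative to the oracle of Theorem~\ref{thm:main}, where $\cl{P}=\cl{BQP}$ and $\cl{P/poly}=\cl{BQP/qpoly}$:
\begin{enumerate}[$(i)$]
\item A worst-case speed-up exists, and $\cl{BPP/samp}\ne\cl{BQP/samp}$.
\item Some concept class is average-case learnable for $U$ by a quantum algorithm, but not classically.
\item Some class of polynomial-size classical circuits is distribution-free learnable by a quantum algorithm, but not classically.
\end{enumerate}
\end{corollary}

\begin{proof}
Part $(i)$ follows from Theorem~\ref{thm:criteria}. For $(ii)$, take $\mathcal C_n=\{\chi_n\}$. Amplifying the algorithm of Theorem~\ref{thm:main}$(iii)$ gives a quantum learner. A classical learner with $m=4$, with its training set and coins fixed optimally, would contradict Theorem~\ref{thm:main}$(ii)$.

For $(iii)$, we use the standard fact that pseudorandom functions cannot be learned. By Theorem~\ref{thm:main}$(iv)$ and the relativizing constructions of \cite{HILL,GGM}, there are polynomial-time functions $h_\kappa:\bits^n\to\bits$, with $\kappa\in\bits^n$, that are pseudorandom against polynomial-size circuits. For $y=(z_1,\dots,z_n,a)$ with $z_i\in S_{n,n^2}$ and $a\in\bits^n$, put
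\[
\kappa(y)=a\oplus\big(\chi_n(z_1),\dots,\chi_n(z_n)\big),\qquad
c_y(y',x)=\begin{cases}h_{\kappa(y)}(x)&\text{if }y'=y,\\0&\text{otherwise.}\end{cases}
\]
Other input lengths carry only the zero concept. The quantum learner draws $O(m\log(2m))$ examples and predicts zero if none is positive. Otherwise it reads $y$ from a positive example, computes $\kappa(y)$ with error at most $1/(2m)$, and obtains a classical circuit for $c_y$. This works for every distribution.

Suppose that a classical learner exists. Choose $\kappa,z_1,\dots,z_n$ uniformly, and choose $a$ so that $\kappa(y)=\kappa$. With probability at least $1-1/n$, all $z_i$ lie in $S_{n,n^2}$. Run the learner with $m=4$ on the distribution of $(y,x)$ for uniform $x$. It predicts $h_\kappa$ at a fresh point with probability at least $3/4-1/n$.

By Theorem~\ref{thm:main}$(ii)$, polynomial-size circuits cannot distinguish $(z,\chi_n(z))$ from a uniform string. The same holds for $n$ independent pairs, by a hybrid argument in which the other pairs are fixed as advice. So we may replace $a$ by a uniform string independent of $\kappa$ and the $z_i$, at a negligible loss. The learner then predicts $h_\kappa$ from random examples alone, which contradicts pseudorandomness.
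\end{proof}

\section{Conclusions}

Worst-case learning speed-ups are governed exactly by promise classes. Relative to an oracle, these cannot be replaced by the corresponding classes of languages, even with quantum advice. In our world, quantum and classical machines decide the same languages with no advice, and also with unrestricted advice, but they differ when the advice is a training set.

The failure of the criterion $\cl{P/poly}\neq\cl{BQP/mpoly}$ is a relativized statement. An unrelativized counterexample would prove $\cl{PP}\not\subseteq\cl{P/poly}$ and also give polynomial-size circuits for factoring. We leave open whether the bound $2^{\sqrt n}$ can be raised to $2^{\Omega(n)}$, and whether parts $(i)$--$(iii)$ of Theorem~\ref{thm:main} are compatible with $\cl{P}=\cl{NP}$. The latter would need a construction without secret keys.

\begin{thebibliography}{99}\small
\bibitem{KL} R. Karp and R. Lipton, ``Turing machines that take advice,'' \emph{Enseign. Math.} 28, 1982.
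\bibitem{Adl} L. Adleman, ``Two theorems on random polynomial time,'' FOCS, 1978.
\bibitem{NY} H. Nishimura and T. Yamakami, ``Polynomial time quantum computation with advice,'' \emph{Inf. Process. Lett.} 90, 2004.
\bibitem{BHV} J. Bostanci, A. Huang and V. Vaikuntanathan, ``Separating quantum and classical advice with good codes,'' arXiv:2602.09385.
\bibitem{Huang} H.-Y. Huang et al., ``Power of data in quantum machine learning,'' \emph{Nat. Commun.} 12, 2021.
\bibitem{SG} R. Servedio and S. Gortler, ``Equivalences and separations between quantum and classical learnability,'' \emph{SIAM J. Comput.} 33, 2004.
\bibitem{LAT} Y. Liu, S. Arunachalam and K. Temme, ``A rigorous and robust quantum speed-up in supervised machine learning,'' \emph{Nat. Phys.} 17, 2021.
\bibitem{GD} C. Gyurik and V. Dunjko, ``Exponential separations between classical and quantum learners,'' arXiv:2306.16028.
\bibitem{PG} J. P\'erez-Guijarro, ``On classical advice, sampling advice and complexity assumptions for learning separations,'' arXiv:2408.13880.
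\bibitem{FR} L. Fortnow and J. Rogers, ``Complexity limitations on quantum computation,'' \emph{J. Comput. Syst. Sci.} 59, 1999.
\bibitem{MPR} D. Miloschewsky, S. Podder and D. Rudolph, ``Promises should be taken seriously: On relativization with promise problems,'' arXiv:2609.07945.
\bibitem{AGL} H. Aaronson, T. Gur and J. Li, ``Pseudo-deterministic quantum algorithms,'' arXiv:2602.17647.
\bibitem{BBFGT} R. Bassirian, A. Bouland, B. Fefferman, S. Gunn and A. Tal, ``On certified randomness from Fourier sampling or random circuit sampling,'' arXiv:2111.14846.
\bibitem{Tur} D. Turturean, ``A proof of the Aaronson--Ambainis conjecture,'' arXiv:2611.09773.
\bibitem{CKT} A. Cakan, D. Khurana and K. Tomer, ``Impossibility of PKE from quantum random oracles via a strong Aaronson--Ambainis simulation theorem,'' arXiv:2612.06198.
\bibitem{Aar10} S. Aaronson, ``BQP and the polynomial hierarchy,'' STOC, 2010.
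\bibitem{AA} S. Aaronson and A. Ambainis, ``Forrelation: A problem that optimally separates quantum from classical computing,'' STOC, 2015.
\bibitem{RT} R. Raz and A. Tal, ``Oracle separation of BQP and PH,'' STOC, 2019.
\bibitem{CHLT} E. Chattopadhyay, P. Hatami, S. Lovett and A. Tal, ``Pseudorandom generators from the second Fourier level and applications to AC0 with parity gates,'' ITCS, 2019.
\bibitem{BS} N. Bansal and M. Sinha, ``$k$-Forrelation optimally separates quantum and classical query complexity,'' STOC, 2021.
\bibitem{NS} N. Nisan and M. Szegedy, ``On the degree of Boolean functions as real polynomials,'' \emph{Comput. Complexity} 4, 1994.
\bibitem{BBCMW} R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, ``Quantum lower bounds by polynomials,'' \emph{J. ACM} 48, 2001.
\bibitem{Aar05} S. Aaronson, ``Limitations of quantum advice and one-way communication,'' \emph{Theory Comput.} 1, 2005.
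\bibitem{CGLQ} K.-M. Chung, S. Guo, Q. Liu and L. Qian, ``Tight quantum time-space tradeoffs for function inversion,'' FOCS, 2020.
\bibitem{BBBV} C. Bennett, E. Bernstein, G. Brassard and U. Vazirani, ``Strengths and weaknesses of quantum computing,'' \emph{SIAM J. Comput.} 26, 1997.
\bibitem{Wil} C. Wilson, ``Relativized circuit complexity,'' \emph{J. Comput. Syst. Sci.} 31, 1985.
\bibitem{HILL} J. H\aa stad, R. Impagliazzo, L. Levin and M. Luby, ``A pseudorandom generator from any one-way function,'' \emph{SIAM J. Comput.} 28, 1999.
\bibitem{GGM} O. Goldreich, S. Goldwasser and S. Micali, ``How to construct random functions,'' \emph{J. ACM} 33, 1986.
\bibitem{Pis} G. Pisier, ``Grothendieck's theorem, past and present,'' \emph{Bull. Amer. Math. Soc.} 49, 2012.
\bibitem{YZ} T. Yamakawa and M. Zhandry, ``Classical vs quantum random oracles,'' EUROCRYPT, 2021.
\end{thebibliography}

\begin{appendices}

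\section{Proof of Lemmas \ref{lem:mu} and \ref{lem:poly}}\label{app:basic}

\begin{proof}[Proof of Lemma \ref{lem:mu}]
Given $(X,Y)$, the signs are independent and take each value with probability in $[1/4,3/4]$. This gives $(i)$.

Put $a=\frac12\sin X$ and $b=\frac12\sin Y$, coordinatewise. For a smooth function $G$ with bounded derivatives, the Gaussian interpolation formula reads
\[
\frac{d}{d\theta}\E\,G(X,Y)=\sum_{i,j}H_{ij}\,\E\frac{\partial^2G}{\partial X_i\partial Y_j}.
\]
Apply it to $G(X,Y)=F(a,b)$. By multilinearity, $F(a,b)$ and $\partial_{ij}F(a,b)$ are the conditional expectations of $F(w)$ and $\partial_{ij}F(w)$ given $(X,Y)$. The chain rule gives the formula in $(ii)$. The bounds on $W$ hold because it is $H$ multiplied on both sides by diagonal contractions.

For $(iii)$, fix $\theta$. Standard Gaussians of correlation $\gamma$ satisfy $\E[\sin X_i\sin Y_j]=e^{-1}\sinh\gamma$. Hence
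\[
\E_{\mu_\theta}\Phi=\frac{\sqrt N}{4e}\sinh\frac{\theta}{\sqrt N},\qquad\text{so}\qquad\sgn(\theta)\,\E_{\mu_\theta}\Phi\ge\frac{|\theta|}{11}.
\]
To bound the variance, write
\[
N\Phi=a^THb+(x-a)^THb+a^TH(y-b)+(x-a)^TH(y-b).
\]
Given $(X,Y)$, each of the last three terms has mean zero and second moment at most $N$. The first term has gradient of norm at most $\sqrt N$ in $(X,Y)$, and the covariance of $(X,Y)$ has norm at most $3/2$. By the Gaussian Poincar\'e inequality, its variance is $O(N)$. Thus $\Phi$ has variance $O(1/N)$ under $\mu_\theta$.

For $|\theta|>22\delta$, Chebyshev's inequality bounds the probability in $(iii)$, conditioned on $\theta$, by $\min\{1,O(1/(N\theta^2))\}$. Integrating over $\theta$ gives $O(\delta+N^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
We use Markov's inequality for polynomials: if $r$ has degree at most $d$, then $|r'(0)|\le2d^2\max_{[0,1]}|r|$.

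For $(i)$, take the sets of the family for which $p(w^S)>p(w)$. Flip each independently with probability $t$, and let $r(t)$ be the expected value of $p$. This polynomial has degree at most $d$, is bounded by $1$ on $[0,1]$, and satisfies $r'(0)=\sum_S(p(w^S)-p(w))$. So there are at most $16d^2$ such sets. The other sign is symmetric.

For $(ii)$, fix a set $I$ of coordinates of $x$ and a set $J$ of coordinates of $y$. Multiply those in $I$ by $1-2\alpha$ and those in $J$ by $1-2\beta$, and let $r(\alpha,\beta)$ be the resulting value of $p$. It is bounded by $1$ on $[0,1]^2$. Markov's inequality in each variable gives
\[
\Big|4\sum_{i\in I,\,j\in J}x_iy_j\partial_{ij}p(w)\Big|=|\partial_\alpha\partial_\beta r(0,0)|\le4d^4.
\]
Splitting into four rectangles, we get $|\sum_{i,j}\sigma_i\sigma'_j\partial_{ij}p(w)|\le4d^4$ for all sign vectors $\sigma,\sigma'$. By the real Grothendieck inequality \cite{Pis}, replacing the products $\sigma_i\sigma'_j$ by inner products of vectors of norm at most $1$ increases this bound by a factor less than $2$. Since $W_{ij}=\langle e_i,We_j\rangle$, the claim follows.
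\end{proof}

\section{Proof of Lemma \ref{lem:guess}}\label{app:guess}

Let $n$ be large, and consider a guesser with $1\le T\le N^{1/100}$ queries per round.

\begin{proof}[Proof of $(i)$]
The function $\rho_n$ is independent of the target, so we fix it. Write $\mathbf w=(w_z)_z$. We may assume that the guesser starts in a pure state, and that each round is a unitary query algorithm followed by the measurement of one qubit.

For a transcript $\tau=(z_1,b_1,\dots,z_j,b_j)$, let $\phi_\tau(\mathbf w)$ be the unnormalized state after round $j$. Its squared norm is the probability of $b_1,\dots,b_j$ given $z_1,\dots,z_j$, and its entries have degree at most $jT$ in the bits of $\mathbf w$. Define
\[
\xi_\tau(\mathbf w)=\prod_{i\le j}\big(1+\eta b_i\chi(w_{z_i})\big)^{1/2}\ \phi_\tau(\mathbf w)\otimes\phi_\tau(\mathbf w),
\qquad
Z_j(\mathbf w)=\E_{z_1,\dots,z_j}\sum_{b_1,\dots,b_j}\|\xi_\tau(\mathbf w)\|^2,
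\]
and $Z_j=\E_{\mathbf w}Z_j(\mathbf w)$. We have $Z_0=1$, and we claim that $Z_g\le2$.

Fix $\tau$ with $j<g$. Let $z$ be the next question, and let $\mathbf w'$ be $\mathbf w$ with the block $w_z$ resampled. The vector $\xi_\tau$ is a sum of functions that each depend on at most $j(2T+1)\le3gT$ blocks. Its orthogonal (Efron--Stein) decomposition $\xi_\tau=\sum_S\xi_\tau^S$ over sets of blocks therefore involves only $|S|\le3gT$. Since $z$ is uniform,
\begin{equation}\label{eq:resample}
\E\|\xi_\tau(\mathbf w)-\xi_\tau(\mathbf w')\|^2=2\sum_S\frac{|S|}N\,\E\|\xi_\tau^S\|^2\le\frac{6gT}N\,\E\|\xi_\tau\|^2.
\end{equation}

Let $K_b$ be the unitary of the next round, on question $z$ and oracle $\mathbf w$, followed by the projection onto the outcome $b$. The two extensions of $\xi_\tau(\mathbf w)$ are the components of $\mathcal M\xi_\tau(\mathbf w)$, where
\[
\mathcal M\xi=\Big(\big(1+\eta b\chi(w_z)\big)^{1/2}(K_b\otimes K_b)\,\xi\Big)_{b=\pm1},\qquad\|\mathcal M\|^2\le2 .
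\]

We first apply $\mathcal M$ to $\xi_\tau(\mathbf w')$. Condition on $z$ and $\mathbf w'$. Then $\xi_\tau(\mathbf w')$ is a multiple of $\phi\otimes\phi$ for a fixed unit vector $\phi$, while $w_z$ still has law $\mu$. Let $p(w_z)$ be the mean output of the round when it starts in $\phi$. This polynomial has degree at most $2T$ and is bounded by $1$. The map $\mathcal M$ multiplies the squared norm of $\xi_\tau(\mathbf w')$ by
\[
\sum_{b=\pm1}(1+\eta b\chi)\Big(\frac{1+bp}2\Big)^2=1-\frac{1-p^2}2+\eta\,p\chi .
\]
For large $n$ we have $\eta\,C(2T)^8n^4\le1/2$. By Theorem~\ref{thm:ineq}, the expectation of this factor over $w_z$ is at most $1+N^{-1/2}$.

Combine this bound with \eqref{eq:resample} by the triangle inequality in $L^2$. Then square, sum over the answers in $\tau$ and average over its questions. We obtain
\[
Z_{j+1}\le\Big(1+N^{-1/2}+\sqrt{12gT/N}\Big)^2Z_j .
\]
Since $g\sqrt{gT/N}=O(N^{-0.12})$, the claim $Z_g\le2$ follows.

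Now fix $\mathbf w$ and $f\in\cF_n$. For given questions, let $\pi$ be the probability that all answers agree with $f$, and put $\Lambda=\prod_j(1+\eta f(z_j)\chi_n(z_j))$. Averaging over the questions, we have $\E[\Lambda\pi^2]\le Z_g(\mathbf w)$. For a sign $\sigma$, we have $(1+\eta\sigma)^{-1}=(1-\eta\sigma)/(1-\eta^2)$. Hence
\[
\E[\Lambda^{-1}]\le\Big(\frac{1-2\eta^2}{1-\eta^2}\Big)^g\le e^{-\eta^2g}\le e^{-N^{1/20}}.
\]
By Cauchy--Schwarz, $(\E\pi)^2\le Z_g(\mathbf w)e^{-N^{1/20}}$. This bound does not depend on $f$. By Jensen's inequality, the value is at most $(2e^{-N^{1/20}})^{1/4}<2^{-N^{1/100}}$.
\end{proof}

\begin{proof}[Proof of $(ii)$]
We use the following case of the lifting theorem of \cite{YZ}. For a fixed set $Z\subseteq\bits^n$, a quantum algorithm with $P$ queries to a uniformly random $\rho_n$ outputs $k$ distinct elements of $\rho_n^{-1}(Z)$ with probability at most $(2P+1)^{2k}(|Z|/N)^k$.

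Put $k=\lceil\eta g/4\rceil$. Let $\mathcal E$ be the event that the answers contain $k$ distinct elements of $\rho_n^{-1}(\{z_1,\dots,z_g\})$. The questions and the blocks are independent of $\rho_n$, so
\[
\Prob(\mathcal E)\le\big((2gT+1)^2g/N\big)^k\le2^{-k}.
\]
Fix the oracle and $f\in\cF_n$. Given the earlier questions, each question is new and correctly inverted by $f$ with probability at least $\eta-g/N\ge\eta/2$. By the Chernoff bound, there are at least $k$ such questions, except with probability $e^{-\eta g/16}$. If there are, and all answers agree with $f$, then $\mathcal E$ occurs.

So the probability of agreeing with $f$ is at most $\Prob(\mathcal E\mid A_n)+e^{-\eta g/16}$, for every $f\in\cF_n$. The value is therefore at most $(2^{-k}+e^{-\eta g/16})^{1/2}$. This is less than $2^{-N^{1/100}}$, since $\eta g\ge N^{3/20}$.
\end{proof}

\section{Proof of Lemma \ref{lem:reuse}}\label{app:reuse}

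\begin{proof}
Suppose first that we are given a circuit and an advice state for $f_i$. To answer a query $x$, copy $x$ into $O(a)$ workspaces and run the circuit in each, with its own copy of the advice. Add the majority of the outputs to the answer qubit, conditioned on the control qubit, and undo the computation. This takes $O(as)$ queries and $O(as)$ extra qubits. Let $\psi_i$ be the initial state of those qubits, ancillas included.

Choose the number of copies so that the majority is wrong with probability at most $4^{-a-1}$ for every $x$. The procedure is block diagonal in $x$. Therefore, on any unit vector $\phi\otimes\psi_i$, its result is within distance $2^{-a}$ of that of an exact query which leaves $\psi_i$ untouched. We reuse the same extra qubits for all queries to $f_i$. Replacing the exact queries one at a time shows that the final vector moves by at most $qP2^{-a}$. The square root of the probability of any event changes by at most this amount.

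At the start, the algorithm $\cA'$ chooses each of the $q$ circuits uniformly at random and puts the extra qubits in the maximally mixed state. The circuits are the right ones with probability $2^{-O(qs^2\log s)}$. The maximally mixed state dominates $2^{-O(qas)}$ times the projector onto $\bigotimes_i\psi_i$. This proves the inequality.

For the last statement, let $\cA$ query one function on all of $\bits^s$ and print its truth table. Take $P=2^s$ and $a=s+1$. The single algorithm $\cA'$ prints each $s$-computable function with probability at least $2^{-O(s^2\log s)}$. So there are at most $2^{O(s^2\log s)}\le2^{s^3}$ such functions for large $s$.
\end{proof}

\end{appendices}

\end{document}
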